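# A short proof of the almost complete convergence rate of spatial k-nearest neighbours regression

Claude

*Autonomous unpublished manuscript*

**Résumé.** Ahmed, Attouch, Dabo-Niang et Diop ont énoncé la convergence presque complète, avec vitesse, d'un estimateur à double noyau des k plus proches voisins. Leur cadre est celui d'un champ stationnaire polynomialement mélangeant, à réponse bornée, dont le bruit est indépendant du champ des covariables. Nous donnons une démonstration courte de leurs deux théorèmes, sous les mêmes hypothèses.

**Mots-clés.** Régression spatiale, k plus proches voisins, champ mélangeant, convergence presque complète.

**Abstract.** Ahmed, Attouch, Dabo-Niang and Diop stated the almost complete convergence, with a rate, of a double kernel k-nearest neighbours regression estimator. Their setting is a stationary, polynomially mixing field with a bounded response, whose noise field is independent of the covariate field. We give a short proof of their two theorems under the same assumptions, including the same mixing exponents. The random bandwidth is located only up to a constant factor, and the noise is then summed with the weights held fixed. Both steps follow from one elementary deviation inequality, proved here without coupling. A separate example shows that the rate can fail if noise and covariates are independent only one site at a time.

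**Keywords.** Spatial regression, k-NN estimator, mixing random field, almost complete convergence.

## The estimator and the assumptions

We work in the setting of Ahmed *et al.* [1]. Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\mathbb R^d\times\mathbb R$, $\mathbf i\in\mathbb N^N$, be a strictly stationary field of copies of $(X,Y)$, where $Y$ is bounded and $X$ has a density $f$. The model is
$$Y_{\mathbf i}=r(X_{\mathbf i})+\epsilon_{\mathbf i},\qquad r(x)=\mathbb E(Y\mid X=x),$$
and the centred field $(\epsilon_{\mathbf i})$ is independent of the field $(X_{\mathbf i})$. In [1] this is abbreviated to independence of the noise from $X_{\mathbf s}$. It is written out for the two fields in the longer paper of Ahmed *et al.* (2018, Section 2), and our last section shows that the site-by-site reading would make Theorem 2 false.

The field is observed on $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which has $n=\hat{\mathbf n}=n_1\cdots n_N$ sites. A multi-index $\mathbf n$ is *admissible* if all the ratios $n_l/n_m$ are less than a fixed constant greater than 1 (isotropy).

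Fix a site $\mathbf s$ and a point $x=x_{\mathbf s}\in\mathbb R^d$, and put $I=\mathcal I_{\mathbf n}\setminus\{\mathbf s\}$. Given integers $k=k(\mathbf n)$ and $k^1=k^1_{\mathbf n}$, let

- $H$ be the $k$-th smallest of the distances $\|X_{\mathbf i}-x\|$, $\mathbf i\in I$;
- $h_{\mathbf n,\mathbf s}$ be the $k^1$-th smallest of the distances $\|(\mathbf s-\mathbf i)/\mathbf n\|$, $\mathbf i\in I$, the division being coordinatewise.

These are the two nearest neighbour radii of [1], written so that ties cause no ambiguity. Let $K_1$ and $K_2$ be kernels on $\mathbb R$ and $\mathbb R^d$, that is, nonnegative measurable functions with positive integral. Set
$$w_{\mathbf i}(h)=K_1\Big(h_{\mathbf n,\mathbf s}^{-1}\Big\|\frac{\mathbf s-\mathbf i}{\mathbf n}\Big\|\Big)K_2\Big(\frac{x-X_{\mathbf i}}{h}\Big),\qquad D=\sum_{\mathbf i\in I}w_{\mathbf i}(H).$$
The estimator is
$$r_{\rm kNN}(x)=\frac1D\sum_{\mathbf i\in I}w_{\mathbf i}(H)\,Y_{\mathbf i}$$
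if $D>0$, and the empirical mean otherwise.

For a finite set of sites $S$, write $|S|$ for its cardinality and $\sigma(S)=\sigma(Z_{\mathbf i}:\mathbf i\in S)$. Throughout, $c$ and $C$ are positive constants that do not depend on $\mathbf n$ and may change from line to line. The mixing condition is that, for disjoint $S$ and $S'$,
$$\alpha(S,S'):=\sup_{A\in\sigma(S),\,B\in\sigma(S')}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le C\,\psi(|S|,|S'|)\,\operatorname{dist}(S,S')^{-\theta},\tag{1}$$
where $\psi$ is symmetric and nondecreasing in each variable. The remaining assumptions are numbered as in [1].

**(H1)** $f$ and $r$ are continuous at $x$, $f(x)>0$, and $|f(y)-f(x)|\le C\|y-x\|$ for $y$ near $x$.

**(H2)** For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a bounded density $f_{\mathbf i\mathbf j}$, and $|f_{\mathbf i\mathbf j}(u,v)-f(u)f(v)|\le C$ near $(x,x)$, uniformly in $\mathbf i,\mathbf j$.

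**(H3)** $k\sim n^\gamma$ and $k^1\sim n^{\tilde\gamma}$, with $0<\gamma<\tilde\gamma<1$, $\gamma+\tilde\gamma>1$ and $\tilde\gamma-\gamma<1/(\gamma+\tilde\gamma)$.

**(H4)** (i) $C_1\mathbb I_{[0,1]}\le K_1\le C_2\mathbb I_{[0,1]}$ with $C_1,C_2>0$. (ii) $K_2$ is bounded and compactly supported, and $K_2(u)\le K_2(tu)$ for $u\in\mathbb R^d$ and $0<t<1$.

**(H5)** $\psi(u,v)\le C\min(u,v)$ and $\theta>2N(\gamma+\tilde\gamma)/(\gamma+\tilde\gamma-1)$.

**(H6)** $\psi(u,v)\le C(u+v+1)^{\tilde\beta}$ with $\tilde\beta\ge1$, and $\theta>N(\gamma+\tilde\gamma+1+2\tilde\beta)/(\gamma+\tilde\gamma-1)$.

**(H7)** $r$ is Lipschitz near $x$.

## Asymptotic results

We write $T_{\mathbf n}\to0$ almost completely (a.co.) if $\sum_{\mathbf n}\mathbb P(|T_{\mathbf n}|>t)<\infty$ for every $t>0$. We write $T_{\mathbf n}=\mathcal O(u_{\mathbf n})$ a.co. if $\sum_{\mathbf n}\mathbb P(|T_{\mathbf n}|>Cu_{\mathbf n})<\infty$ for some $C$. The sums run over all admissible $\mathbf n$. In the model above, the two theorems of [1] read as follows.

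**Theorem 1.** *If (H1)–(H4) hold, together with (H5) or (H6), then $r_{\rm kNN}(x)-r(x)\to0$ a.co.*

**Theorem 2.** *If (H7) holds as well, then*
$$r_{\rm kNN}(x)-r(x)=\mathcal O\bigg(\Big(\frac kn\Big)^{1/d}+\Big(\frac{n\log n}{k^1k}\Big)^{1/2}\bigg)\quad a.co.\tag{2}$$

The proof indicated in [1] encloses $H$ between two deterministic bandwidths, in the manner of Collomb (1980) and Burba *et al.* (2009). Ahmed *et al.* (2018) use the same idea for a version that is uniform in $x$, with $\gamma+\tilde\gamma>3/2$ and a larger $\theta$. That method needs two bandwidths so close that their kernel sums agree up to the desired rate. It also needs a rate theorem for the fixed-bandwidth estimator, which for mixing fields is usually obtained by coupling blocks with independent copies and applying Bernstein's inequality. (The note [1] gives no detailed proof, so our comparison is with the method.)

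The proof below needs none of these ingredients. The weights depend only on the covariates, so it is enough to know that $H$ has order $(k/n)^{1/d}$ and that $D$ has order at least $k^1k/n$. The noise is then controlled by Lemma 1, whose mixing remainder is proportional to the total weight rather than to the number of sites. This gives exactly the thresholds in (H5) and (H6). We do not use isotropy, the Lipschitz condition on $f$, or the two conditions on $\tilde\gamma-\gamma$.

The individual devices are known. Locating the radius roughly and then conditioning on the covariates is standard for independent data (Kpotufe (2011)). The closest spatial use we know is by Bouka (2026), who obtains convergence in probability for the unweighted k-NN mean, under covariance conditions and with jointly sub-Gaussian noise. Gao *et al.* (2026) study the radius itself for mixing sequences. Lemma 1 is an inequality of Fuk–Nagaev type (compare Rio (2000), Theorem 6.2). Its proof combines spatial blocks, as in Tran (1990), with an exponential martingale, as in Freedman (1975). Delyon (2009) and Dedecker and Merlevède (2016) also derive deviation bounds from conditional expectations in place of coupling.

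## Proofs of the asymptotic results

The only quoted result is the covariance inequality of Ibragimov (1962): if $U$ and $U'$ are bounded, and measurable for $\sigma(S)$ and $\sigma(S')$ respectively, then
$$|\operatorname{Cov}(U,U')|\le4\,\alpha(S,S')\,\|U\|_\infty\|U'\|_\infty.\tag{3}$$

After rescaling, we may assume $K_1,K_2\le1$ and $|\epsilon_{\mathbf i}|\le1$. We replace $\psi$ by its upper bound in (H5) or (H6), so that it is defined for real arguments. We take $n$ large, which excludes finitely many $\mathbf n$. Put
$$p=k/n,\qquad\rho=p^{1/d},\qquad\delta=\gamma+\tilde\gamma-1\in(0,1),\qquad\tau=\frac{\delta\theta}{2N}.$$
Then $k^1p$ has order $n^\delta$, and the conditions on $\theta$ become
$$\tau>1+\delta\quad\text{under (H5)},\qquad\qquad\tau>1+\tilde\beta+\delta/2\quad\text{under (H6)}.\tag{4}$$
In both cases $\theta>2N$.

Call an event *negligible* if its probability is $O(n^{-1-\eta})$ for some $\eta>0$. Such probabilities are summable, because $\sum_{\mathbf n}(n_1\cdots n_N)^{-1-\eta}\le(\sum_{m\ge1}m^{-1-\eta})^N$.

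**Lemma 1.** *For $\mathbf i\in I$, let $\xi_{\mathbf i}$ be a centred function of $Z_{\mathbf i}$ with $|\xi_{\mathbf i}|\le a_{\mathbf i}\le1$, where the $a_{\mathbf i}$ are deterministic. Put $a=\sum a_{\mathbf i}$ and $V=\sum_{\mathbf i,\mathbf j}|\mathbb E\,\xi_{\mathbf i}\xi_{\mathbf j}|$. Then, for every $b\ge1$,*
$$\mathbb P\Big(\Big|\sum\xi_{\mathbf i}\Big|>\frac Vb+2^{N+2}\,b\log n\Big)\le Cn^{-2}+C\,a\,\psi(b,n)\,b^{-1-\theta/N},\tag{5}$$
*where $C$ depends only on $N$ and on the constant in (1).*

*Proof.* Let $q=\lfloor b^{1/N}\rfloor$. Split $I$ into the blocks $I\cap(q\mathbf z+\{0,\dots,q-1\}^N)$, $\mathbf z\in\mathbb Z^N$, and colour each block by $\mathbf z$ modulo 2. There are $2^N$ colours. Each block has at most $b$ sites, and blocks of one colour are at distance at least $q+1>b^{1/N}$.

List the blocks $Q_1,Q_2,\dots$ of one colour, and set
$$U_j=\frac1b\sum_{\mathbf i\in Q_j}\xi_{\mathbf i},\qquad m_j=\mathbb E(e^{U_j}\mid U_1,\dots,U_{j-1}),$$
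$$M=\prod_j\frac{e^{U_j}}{m_j},\qquad\Delta=\sum_j|m_j-\mathbb Em_j|.$$
Successive conditioning gives $\mathbb EM=1$. Since $|U_j|\le1$, we have $e^{U_j}\le1+U_j+U_j^2$, so $\log m_j\le m_j-1\le\mathbb EU_j^2+|m_j-\mathbb Em_j|$. Therefore
$$\sum_jU_j\le\sum_j\mathbb EU_j^2+\log M+\Delta.\tag{6}$$

The sign of $m_j-\mathbb Em_j$ is determined by the earlier blocks, and $|e^{U_j}-1|\le2|U_j|$. By (3) and (1),
$$\mathbb E|m_j-\mathbb Em_j|=\operatorname{Cov}\big(\operatorname{sgn}(m_j-\mathbb Em_j),\,e^{U_j}-1\big)\le C\,\psi(b,n)\,b^{-\theta/N}\cdot\frac1b\sum_{\mathbf i\in Q_j}a_{\mathbf i}.$$
Thus $\mathbb E\Delta\le Ca\,\psi(b,n)\,b^{-1-\theta/N}$. By Markov's inequality, $\log M$ and $\Delta$ are both at most $2\log n$, except with probability at most $n^{-2}+\mathbb E\Delta$.

Add (6) over the colours, noting that the terms $\mathbb EU_j^2$ total at most $V/b^2$. This bounds the upper tail, and replacing $\xi_{\mathbf i}$ by $-\xi_{\mathbf i}$ bounds the lower one. ∎

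We apply Lemma 1 once to the covariates and once to the noise.

**Lemma 2.** *Fix $L>0$. Let $A\subset I$ be deterministic with $|A|\ge k^1$. For $\mathbf i\in A$, let $\zeta_{\mathbf i}$ be a function of $X_{\mathbf i}$ with $0\le\zeta_{\mathbf i}\le\mathbb I_{\{\|X_{\mathbf i}-x\|\le L\rho\}}$. Then, outside a negligible event,*
$$\Big|\sum_{\mathbf i\in A}(\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i})\Big|\le\frac{C|A|p}{\log n}.$$

*Proof.* In Lemma 1, take $\xi_{\mathbf i}=\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i}$ on $A$ and $\xi_{\mathbf i}=0$ elsewhere, with $a_{\mathbf i}=1$ and $b=n^\delta/\log^2n$. By (H1) and (H2), $\mathbb E\zeta_{\mathbf i}\le Cp$ and $\mathbb E\zeta_{\mathbf i}\zeta_{\mathbf j}\le Cp^2$ for $\mathbf i\ne\mathbf j$. Together with (3), this gives $\mathbb E\xi_{\mathbf i}^2\le Cp$ and
$$|\mathbb E\,\xi_{\mathbf i}\xi_{\mathbf j}|\le C\min\big(p^2,\|\mathbf i-\mathbf j\|^{-\theta}\big)\le Cp\,\|\mathbf i-\mathbf j\|^{-\theta/2}\qquad(\mathbf i\ne\mathbf j).$$
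As $\theta/2>N$, we get $V\le C|A|p$. As $|A|p\ge cn^\delta$, the threshold in (5) is at most $C|A|p/\log n$.

The last term of (5) is at most $n^{1-2\tau+o(1)}$ under (H5), and at most $n^{1+\tilde\beta-2\tau+o(1)}$ under (H6). By (4), the exponent is below $-1$ in either case. ∎

**Lemma 3.** *Fix $c>0$. There are $C,\eta>0$ such that, for all deterministic weights $a_{\mathbf i}\in[0,1]$, $\mathbf i\in I$, with sum $a\ge cn^\delta$,*
$$\mathbb P\Big(\Big|\sum a_{\mathbf i}\epsilon_{\mathbf i}\Big|>C\sqrt{a\log n}\Big)\le Cn^{-1-\eta}.$$

*Proof.* Since $\epsilon_{\mathbf i}=Y_{\mathbf i}-r(X_{\mathbf i})$ is a function of $Z_{\mathbf i}$, Lemma 1 applies to $\xi_{\mathbf i}=a_{\mathbf i}\epsilon_{\mathbf i}$. Take $b=\sqrt{a/\log n}$, so that $n^{\delta/2-o(1)}\le b\le n$. By (3),
$$V\le\sum_{\mathbf i}a_{\mathbf i}\sum_{\mathbf j}|\mathbb E\,\epsilon_{\mathbf i}\epsilon_{\mathbf j}|\le Ca,$$
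so the threshold in (5) is at most $C\sqrt{a\log n}$.

The last term of (5) equals $C\psi(b,n)\,b^{1-\theta/N}\log n$. Since $\theta>2N$, it is at most $n^{\delta-\tau+o(1)}$ under (H5), and at most $n^{\tilde\beta+\delta/2-\tau+o(1)}$ under (H6), uniformly in the weights. Condition (4) says precisely that the exponent is below $-1$. ∎

**Proof of Theorems 1 and 2.** The bounds (7)–(9) below hold outside a negligible event.

*The bandwidth.* By (H1), for fixed $t>0$ the ratio $\mathbb P(\|X-x\|\le t\rho)/p$ tends to $f(x)v_dt^d$, where $v_d$ is the volume of the unit ball. Choose $\ell<L$ for which this limit equals $1/2$ and $2$ respectively. By Lemma 2 with $A=I$, the balls of centre $x$ and radii $\ell\rho$ and $L\rho$ contain $(\frac12+o(1))k$ and $(2+o(1))k$ observations. Hence
$$\ell\rho\le H\le L\rho.\tag{7}$$

*The total weight.* The deterministic set $J=\{\mathbf i\in I:\|(\mathbf s-\mathbf i)/\mathbf n\|\le h_{\mathbf n,\mathbf s}\}$ has at least $k^1$ sites. For $\mathbf i\in J$, (H1) and (H4) give
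$$\mathbb E\,w_{\mathbf i}(\ell\rho)\ge C_1(\ell\rho)^d\int K_2(u)f(x-\ell\rho u)\,du\ge cp.$$
By (H4)(ii), $w_{\mathbf i}(h)$ is nondecreasing in $h$, and it vanishes when $\|X_{\mathbf i}-x\|>Rh$, for a constant $R$. So (7) and Lemma 2, with $A=J$ and $\zeta_{\mathbf i}=w_{\mathbf i}(\ell\rho)$, yield
$$D\ge\sum_{\mathbf i\in J}w_{\mathbf i}(\ell\rho)\ge c|J|p\ge c\,\frac{k^1k}{n}.\tag{8}$$

*The noise.* The weights $w_{\mathbf i}(H)$ are functions of the covariate field, so they are independent of the noise field. By Fubini's theorem, we may apply Lemma 3 to each value of the weights that satisfies (8). This gives
$$\Big|\sum_{\mathbf i\in I}w_{\mathbf i}(H)\,\epsilon_{\mathbf i}\Big|\le C\sqrt{D\log n}.\tag{9}$$

*Conclusion.* When (7)–(9) hold, $D>0$ and only observations with $\|X_{\mathbf i}-x\|\le RL\rho$ carry weight. Substituting $Y_{\mathbf i}=r(X_{\mathbf i})+\epsilon_{\mathbf i}$ in the estimator, we obtain
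$$|r_{\rm kNN}(x)-r(x)|\le\sup_{\|y-x\|\le RL\rho}|r(y)-r(x)|+C\Big(\frac{n\log n}{k^1k}\Big)^{1/2}.$$
The right side is deterministic. It tends to 0 because $r$ is continuous at $x$, $\rho\to0$ and $\delta>0$, which proves Theorem 1. Under (H7) the supremum is at most $C(k/n)^{1/d}$, which proves Theorem 2. ∎

## Role of the independence assumption

This section is not needed for the proofs above. It shows that the independence in the model cannot be read site by site.

**Proposition.** *For every $N\ge1$, there is a strictly stationary field with bounded response, and a choice of estimator, for which (1), (H1)–(H5) and (H7) hold and:*

- *each $\epsilon_{\mathbf i}$ is independent of the whole field $(X_{\mathbf j})$;*
- *each $X_{\mathbf i}$ is independent of the whole field $(\epsilon_{\mathbf j})$;*
- *the conclusion (2), with summation over all admissible $\mathbf n$, is false.*

*Proof.* Take $d=1$, $x=0$, $\mathbf s=(1,\dots,1)$, $K_1=K_2=\mathbb I_{[0,1]}$, $\gamma=0.45$, $\tilde\gamma=0.99$ and $\theta=7N$. Then (H3), (H4) and the inequality on $\theta$ in (H5) hold.

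*The field.* A *cube* is any translate in $\mathbb Z^N$ of $\{1,\dots,2^m\}^N$, $m\ge0$. Each cube $Q$ is declared active with probability $|Q|^{-8}$ and receives a fair sign $\kappa_Q$. Each site receives a variable $T_{\mathbf i}$ with density $g(t)=(1-|t|)_+$. All these choices are independent.

Singletons are always active, and a given site lies in an active cube of volume at least $v$ with probability at most $Cv^{-7}$. Hence there is a largest active cube $Q_{\mathbf i}$ containing $\mathbf i$, ties being broken lexicographically, and $\mathbb E|Q_{\mathbf i}|^6<\infty$. Define a stationary field by
$$X_{\mathbf i}=|Q_{\mathbf i}|^{-3}T_{\mathbf i},\qquad Y_{\mathbf i}=\kappa_{Q_{\mathbf i}}\operatorname{sgn}T_{\mathbf i}.$$

*The assumptions.* Given the active cubes and all the $T_{\mathbf j}$, each $Y_{\mathbf i}$ is a fair sign. It is therefore independent of $(X_{\mathbf j})$, so $r=0$ and $\epsilon_{\mathbf i}=Y_{\mathbf i}$. Given instead the active cubes, all the $\kappa_Q$ and all the $|T_{\mathbf j}|$, the $\epsilon_{\mathbf j}$ are independent fair signs. Thus $X_{\mathbf i}$ is $\epsilon_{\mathbf i}$ times the symmetric variable $\kappa_{Q_{\mathbf i}}|Q_{\mathbf i}|^{-3}|T_{\mathbf i}|$, which is independent of $(\epsilon_{\mathbf j})$. It follows that $X_{\mathbf i}$ is independent of $(\epsilon_{\mathbf j})$.

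The density of $X_{\mathbf i}$ is $f(y)=\mathbb E\big[|Q_{\mathbf i}|^3g(|Q_{\mathbf i}|^3y)\big]$, and $f(0)\ge1$. Its Lipschitz constant and all the pair densities are bounded by $\mathbb E|Q_{\mathbf i}|^6$. This gives (H1) and (H2).

If $\operatorname{dist}(S,S')=t>0$, some active cube meets both sets with probability $\pi\le C\min(|S|,|S'|)\,t^{-7N}$. Deactivating all cubes that meet both sets makes the restrictions of the field to $S$ and $S'$ independent, and changes them with probability at most $\pi$. So $\alpha(S,S')\le3\pi$, which gives (1) and (H5).

*Failure of the rate.* Let $v$ be a cube volume of order $n^{0.24}$. By isotropy, $J$ contains a set $\{2,\dots,t\}^N$ with $t^N\ge ck^1$, hence at least $ck^1$ cubes of volume $v$. For each such cube $Q$, let $E_Q$ be the event that

- $Q$ is the only active cube of volume at least $v$ that meets $\mathcal I_{\mathbf n}$, and
- $T_{\mathbf i}<0$ for at least half of the sites of $Q$.

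These events are disjoint, and $\mathbb P(E_Q)\ge\frac12v^{-8}(1-Cnv^{-7})$. Their union thus has probability at least $ck^1v^{-8}\ge cn^{-0.93}$. The proof of (7) did not involve the noise, so this lower bound survives when we also require $H\ge\ell\rho$. Here $\ell\rho$ has order $n^{-0.55}$ and so exceeds $v^{-3}$.

On $E_Q\cap\{H\ge\ell\rho\}$, the sites of $Q$ that carry weight are those with $T_{\mathbf i}<0$. There are at least $v/2$ of them, each with weight 1 and response $-\kappa_Q$. Since $D\le k$ almost surely, reversing $\kappa_Q$ moves $r_{\rm kNN}(0)$ by at least $v/k$. The event and the weights do not depend on $\kappa_Q$, so
$$\mathbb P\big(|r_{\rm kNN}(0)|\ge v/(2k)\big)\ge cn^{-0.93}.$$
Now $v/k$ has order $n^{-0.21}$, while the rate in (2) has order $n^{-0.22}\sqrt{\log n}$. Finally, $\sum_{\mathbf n}n^{-0.93}=\infty$, because for large $m$ at least $cm$ admissible multi-indices have $n\le m$. Hence (2) fails. ∎
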